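\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\gap}{gap_2}

\begin{document}

\title{\textbf{On the Fan-Out Threshold and the Middle Layer of Generalized Combination Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the known bounds on linear solutions of generalized combination networks can be improved. For their sub-networks, we bound the largest number of receivers per middle node that guarantees a solution. We determine its exponent within a factor of two in general, and exactly in four parameter ranges. In one range the local-lemma bound of Liu et al.\ is optimal. In another the optimum is attained by a new construction from linearized polynomials. In these ranges, given direct links and a min-cut exceeding the number of messages, we obtain the first two terms of the scalar--vector gap of a random sub-network. For full networks we improve the leading exponent of both the upper and the lower bound on the middle layer, each in its own parameter range.
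\end{abstract}

\section{Introduction}

Linear network codes achieve the multicast capacity over large enough alphabets~\cite{ACLY00,LYC03}. Etzion and Wachter-Zeh~\cite{EW18} showed that the alphabet can be much smaller if links carry vectors in $\F_q^t$ instead of scalars. Their examples are the generalized combination networks. These have $h$ messages, $\ell$ parallel links to and from each middle node, and $\alpha$ middle nodes and $\eps$ direct links per receiver. We call $\sigma\triangleq\alpha\ell+\eps-h$ the \emph{slack}.

Liu, Wei, Puchinger, Wachter-Zeh and Schwartz~\cite{LWPWS20,LWPWS21} bounded the largest number $r_{\max}$ of middle nodes for which a solution exists. They showed that the coefficient of $t^2$ in $\log_q r_{\max}$ is at most $\ell\eps$ and, by the Lov\'asz local lemma, at least $\eps\sigma/(\alpha-1)$. For $h\le2\ell+\eps$ they derived a second lower bound from maximum rank distance (MRD) codes. A bound of Qian, Wang, Xie and Ge~\cite[Thm.~III.1]{QWXG22} shows that the coefficient is at most $(h-\ell)\sigma/(\alpha-1)$. For $\eps,\sigma\ge1$ these bounds meet only if $\alpha=2$ or $h\le2\ell$. Further bounds appear in~\cite{EZ19,EKOO19,ZF26}, but as far as we know none improves this coefficient.

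The local-lemma argument uses only the \emph{fan-out}, the number of receivers that a middle node serves. It therefore applies to every sub-network obtained by deleting receivers. Sub-networks of minimal combination networks were studied in~\cite{CCESW19}. We study the largest fan-out $\Delta_{\max}$ at which all sub-networks are solvable, since it is the limit of any argument of this kind. Our contributions are as follows.
\begin{itemize}
\item We prove $\Delta_{\max}=O(t^{\alpha+2}q^{F(t)}\ln q)$ for an explicit $F$, and we match the exponent in four parameter ranges (Theorem~\ref{thm:main}). For example, if $\ell=1$ and $\eps,\sigma\ge1$, the local-lemma bound on the fan-out is optimal up to a factor $O(t^{\alpha+2}\ln q)$.
\item In those ranges, if $\eps,\sigma\ge1$, we determine the gap of a random sub-network of fan-out $\Delta$ up to $O(\log\log\Delta)$ bits (Theorem~\ref{thm:gap}).
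\item For full networks with $\alpha\ge3$, we lower the upper bound on the coefficient of $t^2$ when $h\ge\alpha\ell$ and $\sigma\ge1$ (Theorem~\ref{thm:ubr}). We raise the lower bound when $1\le\eps,\sigma<\ell$ (Corollary~\ref{cor:lbr}).
\end{itemize}

Section~\ref{sec:pre} fixes notation. Sections~\ref{sec:ub} and~\ref{sec:lb} contain the upper and the lower bounds. Section~\ref{sec:gap} treats the gap, and Section~\ref{sec:disc} states what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{The Network and Its Sub-Networks}
In the $(\eps,\ell)$-$\cN_{h,r,\alpha\ell+\eps}$ network, a source holding $h$ messages has $\ell$ links to each of $r$ middle nodes. Every $\alpha$-set of middle nodes has a receiver, which demands all messages. The receiver has $\ell$ links from each node of the set and $\eps$ links from the source. We call this the \emph{full} network. A \emph{sub-network} keeps only some of the receivers. Its \emph{fan-out} is the largest number of receivers attached to one middle node.

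Throughout, $\alpha\ge2$, $\ell\ge1$, $\eps\ge0$ and $h$ are fixed, with $\ell+\eps<h\le\alpha\ell+\eps$. Other values of $h$ make the network trivial or unsolvable~\cite{EW18}. Implied constants depend only on these four parameters.

\subsection{Solutions and the Gap}
In a \emph{$(q,t)$-linear solution}, messages and packets lie in $\F_q^t$ and all nodes compute $\F_q$-linear maps. For a network $\cN$, let $q_v(\cN)$ be the least $q^t$ over its solutions, and $q_s(\cN)$ the least $q$ over those with $t=1$. As in~\cite{LWPWS20},
\[\gap(\cN)\triangleq\log_2q_s(\cN)-\log_2q_v(\cN).\]

We write
\begin{gather*}
L=\alpha-1,\quad n=ht,\quad k=\ell t,\quad m=n-k,\\
a=\eps t+1,\quad b=\sigma t+1.
\end{gather*}
An $\alpha$-tuple of $k$-subspaces of $\F_q^n$ is \emph{deficient} if its span has dimension at most $n-a$. A middle node learns $k$ linear forms in the messages and may as well forward them all. The direct links give a receiver any $\eps t$ further forms. Hence a sub-network has a $(q,t)$-linear solution if and only if $k$-subspaces can be assigned to its middle nodes so that no receiver sees a deficient tuple (cf.~\cite{EZ19}).

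\begin{definition}
Let $r_{\max}(q,t)$ be the largest $r$ for which the full network has a $(q,t)$-linear solution. Let $\Delta_{\max}(q,t)$ be the largest $\Delta$ such that, for all $r$, every sub-network of fan-out at most $\Delta$ has one. Let $P(q,t)$ be the minimum, over all distributions on the $k$-subspaces of $\F_q^n$, of the probability that $\alpha$ independent samples are deficient.
\end{definition}

For $\ell=t=1$ and $\sigma=0$, the uniform distribution attains $P$, as shown by Kova\v{c}evi\'c~\cite{Kov26}. In general it can be far from optimal.

\subsection{The Exponents}
Write $\sigma=(\lambda-1)\ell+\tau$ with $0\le\tau<\ell$. Then $1\le\lambda\le L$, and $\lambda=L$ exactly when $h\le2\ell+\eps$. Put $y=\tau t+1$ and $d=k-y\ge0$, so that
\begin{equation}\label{eq:id}
b=\lambda k-d=\lambda y+(\lambda-1)d,\quad n=(\alpha-\lambda)k+a+d.
\end{equation}
Define
\begin{gather*}
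f(t)\triangleq ab,\qquad g(t)\triangleq\min\{ka,(a+d)y\},\\
F(t)\triangleq\max\{f(t),\lambda g(t)\}.
\end{gather*}
Here $f$ is the function in the local-lemma bound of~\cite{LWPWS20}, and for $\lambda=L$, $g$ is the one in its MRD bound. We have $F(t)=\phi t^2+O(t)$, where
\[\phi\triangleq\max\bigl\{\eps\sigma,\ \lambda\min\{\ell\eps,(\ell+\eps-\tau)\tau\}\bigr\}.\]

\subsection{Liftings}
The space $\F_q^N$ has fewer than $\gamma q^{\rho(N-\rho)}$ subspaces of dimension $\rho$, where $\gamma\triangleq4$~\cite[Lemma~4]{KK08}. The \emph{lifting} of a $\rho\times(N-\rho)$ matrix $A$ is the row space of $[I_\rho\ A]$. The span of the liftings of $A_0,\dots,A_s$ has dimension
\begin{equation}\label{eq:span}
\rho+\dim\sum_{i=1}^s\operatorname{rowspace}(A_i-A_0).
\end{equation}

\begin{lemma}\label{lem:lift}
For every distribution on the $\rho$-subspaces of $\F_q^N$ there is a basis in which the liftings have total probability at least $1/\gamma$.
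\end{lemma}
\begin{IEEEproof}
There are $q^{\rho(N-\rho)}$ liftings. So in a uniformly random basis, any fixed subspace is a lifting with probability at least $1/\gamma$. Now average.
\end{IEEEproof}

\section{Upper Bounds on the Fan-Out and the Middle Layer}\label{sec:ub}

The main results of this section are Corollary~\ref{cor:ubD} and Theorem~\ref{thm:ubr}. Both rest on the next two lemmas.

\begin{lemma}\label{lem:coll}
Let $s\ge1$ and $0\le\rho\le N$.
\begin{enumerate}
\item[(i)] If $a\le N-\rho$, then $s$ i.i.d.\ $\rho$-subspaces of $\F_q^N$ span at most $N-a$ dimensions with probability at least $\gamma^{-s}q^{-(s-1)\rho a}$.
\item[(ii)] If $0\le z\le\rho$, then any list of at least $\gamma sq^{z(N-\rho)}$ such subspaces has $s$ members that span at most $s\rho-(s-1)z$ dimensions.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) By Lemma~\ref{lem:lift}, all samples are liftings with probability at least $\gamma^{-s}$. Given this, the last $a$ columns of their matrices are i.i.d.\ on a set of size $q^{\rho a}$. By H\"older's inequality they all coincide with probability at least $q^{-(s-1)\rho a}$. Then \eqref{eq:span} is at most $N-a$.

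(ii) In a suitable basis at least $sq^{z(N-\rho)}$ members are liftings. Some $s$ of these have the same first $z$ rows, and so share a $z$-subspace.
\end{IEEEproof}

\begin{lemma}\label{lem:pairs}
Let $D$ be a random matrix over $\F_q$ with $k$ rows, and let $1\le w\le k$. Suppose that each $w$-subspace of $\F_q^k$ lies in the left kernel of $D$ with probability at least $p$. Then for some $0\le\rho\le k-w$,
\[\Pr(\rank D=\rho)\ge\frac{p\,q^{\rho w}}{k+1}.\]
\end{lemma}
\begin{IEEEproof}
Fix a matrix of rank $\rho$. Its left kernel contains a uniformly random $w$-subspace with probability $0$ if $\rho>k-w$, and otherwise with probability
\[\prod_{i=0}^{w-1}\frac{q^{k-\rho}-q^i}{q^k-q^i}\le q^{-\rho w}.\]
Hence $p\le\sum_{\rho=0}^{k-w}q^{-\rho w}\Pr(\rank D=\rho)$.
\end{IEEEproof}

\subsection{An Upper Bound on the Fan-Out}

\begin{theorem}\label{thm:P}
For all $q$ and $t$,
\[P(q,t)\ge\bigl(\gamma^2(k+1)\bigr)^{-\alpha}q^{-F(t)}.\]
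\end{theorem}
\begin{IEEEproof}
Take $\alpha$ independent samples from any distribution. As in the upper bounds of~\cite{LWPWS20}, we first factor out some of them. Condition on the first $L-\lambda$ samples, and let $T$ be a subspace of dimension $(L-\lambda)k$ containing them. By \eqref{eq:id}, $\F_q^n/T$ has dimension $k+m'$, where $m'\triangleq a+d$. Using a fixed rule, enlarge the image of each remaining sample to a $k$-subspace of $\F_q^n/T$. This gives $\lambda+1$ i.i.d.\ subspaces. If they span at most $k+d$ dimensions, the original tuple is deficient.

If $g(t)=ka$, the claim now follows from Lemma~\ref{lem:coll}(i). So assume $g(t)=m'y$. By Lemma~\ref{lem:lift}, with probability at least $\gamma^{-\lambda-1}$ all $\lambda+1$ subspaces are liftings. Condition on this. Their $k\times m'$ matrices $A_0,\dots,A_\lambda$ are i.i.d.

The restriction of $x\mapsto xA_i$ to a given $y$-subspace has at most $q^{m'y}$ possible values. So the restrictions for $A_0$ and $A_1$ agree with probability at least $q^{-m'y}$. Lemma~\ref{lem:pairs} gives $\rho\le k-y=d$ with
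\[p_\rho\triangleq\Pr\bigl(\rank(A_1-A_0)=\rho\bigr)\ge\frac{q^{-(m'-\rho)y}}{k+1}.\]
By Jensen's inequality over $A_0$, all $\lambda$ differences $A_i-A_0$ have rank $\rho$ with probability at least $p_\rho^\lambda$.

Given $A_0$ and this event, the row spaces of the differences are i.i.d.\ $\rho$-subspaces of $\F_q^{m'}$, and $a\le m'-\rho$. By Lemma~\ref{lem:coll}(i), they span at most $m'-a=d$ dimensions with probability at least $\gamma^{-\lambda}q^{-(\lambda-1)\rho a}$. In that case the tuple is deficient, by \eqref{eq:span}.

The probability of deficiency is therefore at least $\gamma^{-2\lambda-1}(k+1)^{-\lambda}q^{-E(\rho)}$, where
\[E(\rho)=\lambda(m'-\rho)y+(\lambda-1)\rho a.\]
This function is affine in $\rho$. We have $E(0)=\lambda g(t)$ and, by \eqref{eq:id}, $E(d)=ab=f(t)$. Hence $E(\rho)\le F(t)$.
\end{IEEEproof}

Thus the two lower bounds of~\cite{LWPWS20} correspond to the two ends of the range of $\rho$. We pass from distributions to networks by the first-moment argument that is standard in hypergraph coloring (see~\cite{AS16}).

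\begin{definition}
Let $r\ge\alpha\Delta$ be a multiple of $\alpha$. Take $\Delta$ independent, uniformly random partitions of the middle nodes into $\alpha$-sets. The \emph{random sub-network} $\cN(r,\Delta)$ keeps the receivers of all these sets. Its fan-out is at most $\Delta$.
\end{definition}

\begin{lemma}\label{lem:random}
If $\Delta\ge4\alpha(kn\ln q+1)/P(q,t)$, then $\cN(r,\Delta)$ has a $(q,t)$-linear solution with probability at most $e^{-r}$.
\end{lemma}
\begin{IEEEproof}
Fix one of the at most $q^{knr}$ assignments of subspaces. Generate each partition one block at a time, and consider a step at which at least $r/2$ nodes are unused. If we draw $\alpha$ unused nodes with replacement, the tuple is deficient with probability at least $P$. It repeats a node with probability at most $\alpha^2/r\le\alpha/\Delta\le P/2$. So, given the past, the next block is deficient with probability at least $P/2$.

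Each partition has at least $r/(2\alpha)$ such steps. The assignment is therefore a solution with probability at most
\[e^{-\Delta Pr/(4\alpha)}\le q^{-knr}e^{-r}.\]
A union bound completes the proof.
\end{IEEEproof}

Combining Theorem~\ref{thm:P} and Lemma~\ref{lem:random} gives the following.

\begin{corollary}\label{cor:ubD}
$\Delta_{\max}(q,t)=O\bigl(t^{\alpha+2}q^{F(t)}\ln q\bigr)$.
\end{corollary}

\subsection{An Upper Bound on the Middle Layer}

The bound of~\cite{QWXG22} finds $\alpha$ subspaces with a large common intersection. Lemma~\ref{lem:pairs} shows that as soon as such intersections are forced, some subspace has very many close neighbors. We apply the pigeonhole principle a second time, to these neighbors. This idea is borrowed from the alphabet-size bounds for list decoding in the Hamming metric by Alrabiah, Guruswami and Li~\cite{AGL24}, who build on~\cite{BDG22}.

\begin{theorem}\label{thm:ubr}
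Let $\alpha\ge3$, $h\ge\alpha\ell$ and $\sigma\ge1$. Let $\eta\in(0,\ell)$ be the solution of
\begin{equation}\label{eq:eta}
\sigma=L\eta+(L-1)\frac{\eta(\ell-\eta)}{h-2\ell+\eta}.
\end{equation}
Then for all $q$ and $t$,
\[r_{\max}(q,t)<2\gamma^2L(k+1)\,q^{(h-\ell)t(\eta t+2)}.\]
\end{theorem}
\begin{IEEEproof}
The right side of \eqref{eq:eta} is $0$ at $\eta=0$ and $L\ell>\sigma$ at $\eta=\ell$, so a solution exists. It is unique because \eqref{eq:eta} reduces to a quadratic equation whose roots have opposite signs.

Put $w=\lfloor\eta t\rfloor+1\le k$. Suppose there is a solution with $r\ge2\gamma^2L(k+1)q^{m(w+1)}$. By Lemma~\ref{lem:lift} we may assume that $R\ge r/\gamma$ nodes carry liftings of $k\times m$ matrices.

For each $w$-subspace of $\F_q^k$, count the ordered pairs of distinct nodes whose matrices agree on it. There are at least $R^2q^{-mw}-R\ge R^2q^{-mw}/2$. Apply Lemma~\ref{lem:pairs} to the difference of a random ordered pair of distinct nodes. We obtain $\rho\le k-w$ and a node, with matrix $A_0$, such that at least
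\[\frac{R\,q^{(\rho-m)w}}{2(k+1)}\ge\gamma Lq^{m+\rho w}\]
other nodes have a matrix $A$ with $\rank(A-A_0)=\rho$.

Let $z=\lceil\rho\eta t/(m-\rho)\rceil$. Since $m\ge2k$, we have $z\le\rho$. Also $z(m-\rho)\le\rho w+m$. By Lemma~\ref{lem:coll}(ii), some $L$ of the differences $A-A_0$ have row spaces that span at most $L\rho-(L-1)z\le\psi(\rho)$ dimensions, where
\[\psi(x)\triangleq Lx-(L-1)\frac{x\eta t}{m-x}.\]
For $0\le x\le k-\eta t$ we have
\[(m-x)^2\ge(m-k+\eta t)^2\ge4(m-k)\eta t\ge m\eta t,\]
and so $\psi'(x)=L-(L-1)m\eta t/(m-x)^2\ge1$. Since $\rho<k-\eta t$, equation \eqref{eq:eta} gives
\[\psi(\rho)<\psi(k-\eta t)=Lk-\sigma t.\]
By \eqref{eq:span}, these $\alpha$ nodes span fewer than $\alpha k-\sigma t=n-\eps t$ dimensions. Their tuple is deficient, a contradiction.
\end{IEEEproof}

For $h\ge\alpha\ell$, the best previous upper bound on the coefficient of $t^2$ is $U\triangleq(h-\ell)\sigma/L\le\ell\eps$. The new bound removes a fraction of the distance from $U$ to the local-lemma bound, and this fraction depends only on $\alpha$.

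\begin{corollary}
Under the assumptions of Theorem~\ref{thm:ubr},
\[(h-\ell)\eta\le U-\frac{\alpha-2}{\alpha(\alpha-1)}\Bigl(U-\frac{\eps\sigma}{\alpha-1}\Bigr)<U.\]
\end{corollary}
\begin{IEEEproof}
Since $(L-1)\ell\le h-2\ell$, equation \eqref{eq:eta} gives $\sigma/\alpha\le\eta\le\sigma/L$. Hence $\ell-\eta\ge(h-\ell-\eps)/L$. Using \eqref{eq:eta} again,
\begin{align*}
U-(h-\ell)\eta&\ge\frac{L-1}{L}\,\eta(\ell-\eta)\\
&\ge\frac{L-1}{\alpha L}\cdot\frac{\sigma(h-\ell-\eps)}{L}.
\end{align*}
The last factor equals $U-\eps\sigma/L$ and is positive.
\end{IEEEproof}

\section{Lower Bounds on the Fan-Out and the Middle Layer}\label{sec:lb}

We now give distributions that match Theorem~\ref{thm:P}. The main results are Corollary~\ref{cor:lbr} and Theorem~\ref{thm:main}.

\subsection{Lower Bounds by Uniform Sampling and MRD Codes}

The next two lemmas restate the arguments of~\cite{LWPWS20} for sub-networks.

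\begin{lemma}\label{lem:lll}
$\Delta_{\max}(q,t)\ge1/(2e\alpha P(q,t))$.
\end{lemma}
\begin{IEEEproof}
Assign subspaces independently from an optimal distribution. At fan-out $\Delta$, each receiver fails with probability $P$, and this event is mutually independent of all but at most $\alpha(\Delta-1)$ others. By the local lemma~\cite[Ch.~5]{AS16}, a solution exists if $eP\alpha\Delta\le1$. Fan-out $1$ always admits a solution, because $\sigma\ge0$. Thus $\Delta_{\max}\ge\max\{1,\lfloor1/(e\alpha P)\rfloor\}$.
\end{IEEEproof}

\begin{lemma}\label{lem:known}
We have $P(q,t)\le\gamma q^{-f(t)}$. If $h\le2\ell+\eps$, then also $P(q,t)\le q^{-\lambda g(t)}$.
\end{lemma}
\begin{IEEEproof}
A uniform $k$-subspace lies in a given $(n-a)$-subspace with probability at most $q^{-ka}$. A union bound gives $P\le\gamma q^{a(n-a)-\alpha ka}=\gamma q^{-ab}$.

If $h\le2\ell+\eps$, then $\lambda=L$ and $m=a+d$. By~\cite{Del78} there is a set of $q^{\min\{k(m-d),m(k-d)\}}=q^{g(t)}$ matrices of size $k\times m$ whose pairwise differences have rank greater than $d$. Sample their liftings uniformly. By \eqref{eq:span}, a tuple is deficient only if all its members coincide.
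\end{IEEEproof}

\subsection{A Lower Bound by Matrices of Linearized Polynomials}

Let $Q=q^k$. A \emph{linearized polynomial} of $q$-degree at most $u$ is a polynomial $\sum_{s=0}^u\theta_sx^{q^s}$ over $\F_Q$. It defines an $\F_q$-linear map on $\F_Q$, and every such map arises from some linearized polynomial. MRD codes use the fact that a nonzero polynomial of low degree has a small kernel. We need a version of this for random matrices.

The proof is a randomized form of the usual reduction of polynomial matrices~\cite{MS03}, which was adapted to skew polynomials in~\cite{PRLS17}. The estimate is analogous to Katznelson's count of singular integer matrices~\cite{Kat93}.

\begin{lemma}\label{lem:skew}
Let $1\le\nu\le L$ and $c\ge1$. Let $u_1,\dots,u_\nu\ge0$ be integers with sum $c-1$, any two differing by at most one. Let $M$ be an $L\times\nu$ matrix with independent entries, where those in column $M_i$ are uniform linearized polynomials of $q$-degree at most $u_i$. View $M$ as the map $\F_Q^\nu\to\F_Q^L$, $x\mapsto\sum_iM_i(x_i)$. Then
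\[\Pr(\dim_{\F_q}\ker M\ge c)\le(\nu+1)^{c+\nu}\,Q^{-c-(L-\nu)\lceil c/\nu\rceil}.\]
\end{lemma}
\begin{IEEEproof}
Let $v_i\in\F_Q^L$ be the coefficient of $x^{q^{u_i}}$ in $M_i$. We call it the \emph{top vector} of the column. It may be zero. We begin with two facts that hold for arbitrary degree bounds $u_i\ge0$.

\emph{Independent top vectors.} If $v_1,\dots,v_\nu$ are independent over $\F_Q$, then $K=\ker M$ has dimension at most $\sum_iu_i$. To see this, note that the $\F_Q$-space $\operatorname{Hom}_{\F_q}(K,\F_Q)$ has dimension $\dim_{\F_q}K$ and is spanned by the functions $x_i^{q^s}$, $s\ge0$. Let $S$ be the span of those with $s<u_i$. Multiplying $M(x)=0$ by a left inverse of $[v_1\cdots v_\nu]$ shows that $x_i^{q^{u_i}}\in S$ for all $i$. So $S$ contains every $x_i$ and is closed under $q$-th powers. Hence $S$ is the whole space.

\emph{Lowering a column.} Let $j\ne i$, $u_j\le u_i$ and $\theta\in\F_Q$. The substitution $x_j\mapsto x_j+\theta x_i^{q^{u_i-u_j}}$ is invertible, so it preserves $\dim\ker M$. It changes only column $i$, keeps its degree bound, and adds $\theta^{q^{u_j}}v_j$ to $v_i$. Thus, if $v_i$ is a combination of top vectors of such columns $j$, we can cancel it and decrease $u_i$ by one.

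\emph{The process.} We maintain a set $I$ of columns, initially empty, whose top vectors are revealed and linearly independent. In each step we reveal $v_j$ for the least $j\notin I$.
\begin{itemize}
\item If $v_j$ is outside the span of the top vectors in $I$, we add $j$ to $I$.
\item Otherwise the top vectors in $I\cup\{j\}$ satisfy a linear relation, unique up to scaling, which involves $j$. Among the columns it involves, let $i$ be the first with the largest $u_i$. We use the relation to lower column $i$, and replace $I$ by $(I\cup\{j\})\setminus\{i\}$. The top vectors in this set are again independent.
\end{itemize}
Lowering shifts the remaining coefficients of column $i$ by functions of the other columns and of revealed data. So, given the history, all unrevealed coefficients within the current degree bounds stay independent and uniform.

The process \emph{succeeds} when $|I|=\nu$ and \emph{fails} when some $u_i$ reaches $-1$. On success, $\dim\ker M\le c-1$ by the first fact. It remains to bound the probability of failure.

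\emph{The cost of a step.} Fix a column $i$, and let $\omega$ be the number of columns whose current degree bound exceeds $u_i$. The next step can lower $i$ only if $u_j\le u_i$ and $v_j$ lies in the span of those $v_{i'}$ with $i'\in I$ and $u_{i'}\le u_i$. There are then at most $\nu-\omega-1$ such vectors. So this outcome has conditional probability at most $Q^{-(L-\nu+1+\omega)}$.

With $u_*=\min_iu_i$, define the potential
\[\Phi\triangleq Lu_*+|\{i:u_i>u_*\}|+L-\nu+1.\]
Initially $c-1=\nu u_*+|\{i:u_i>u_*\}|$ and $u_*+1=\lceil c/\nu\rceil$, so $\Phi$ starts at $\Phi_0=c+(L-\nu)\lceil c/\nu\rceil$. At failure, $\Phi=0$. Lowering column $i$ decreases $\Phi$ by at most $1$ if $u_i>u_*$, and by exactly $L-\nu+1+\omega$ if $u_i=u_*$. Hence every failing sequence of outcomes has probability at most $Q^{-\Phi_0}$.

A step has $\nu+1$ possible outcomes: it enlarges $I$ or lowers one of the columns. There are at most $\nu$ enlargements and at most $c$ lowerings. So there are at most $(\nu+1)^{c+\nu}$ failing sequences.
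\end{IEEEproof}

\begin{theorem}\label{thm:skew}
If $\sigma<\ell$, then $P(q,t)\le\alpha^{\eps t+\alpha}q^{-k\min\{a,b\}}$. If $\eps=0$, then $P(q,t)\le\alpha^\alpha q^{-\lambda k}$.
\end{theorem}
\begin{IEEEproof}
Put $\nu=\alpha-\lambda$ and $c=\min\{a,b\}$. Fix an $\F_q$-linear map $J:\F_q^m\to\F_Q^\nu$ of full rank. By \eqref{eq:id}, $m-\nu k=a-y$. If $\sigma<\ell$ then $y=b$, and if $\eps=0$ then $a=c=1\le y$. In both cases $\dim\ker J=a-c$.

Take $u_1,\dots,u_\nu$ as in Lemma~\ref{lem:skew}. Choose independent uniform linearized polynomials $p_i$ of $q$-degree at most $u_i$. Let $A$ be the $k\times m$ matrix of $x\mapsto\sum_ip_i((Jx)_i)$ in a fixed basis of $\F_Q$, and output the lifting of $A$.

Given $\alpha$ samples, subtract the polynomials of the first from those of the others. This gives a matrix $M$ distributed as in Lemma~\ref{lem:skew}. By \eqref{eq:span}, the span of the samples has dimension
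\[n-\dim\ker(M\circ J)\ge n-(a-c)-\dim\ker M.\]
So deficiency implies $\dim\ker M\ge c$. Now apply Lemma~\ref{lem:skew}, noting that $L-\nu=\lambda-1$ and $c+\nu\le\eps t+\alpha$.
\end{IEEEproof}

The full network has fan-out $\binom{r-1}{L}\le r^L$. Lemma~\ref{lem:lll} and Theorem~\ref{thm:skew} therefore give the following.

\begin{corollary}\label{cor:lbr}
If $\sigma<\ell$, then
\[\log_qr_{\max}(q,t)\ge\frac{\ell\min\{\eps,\sigma\}}{\alpha-1}\,t^2-O(t).\]
\end{corollary}

For $\alpha\ge3$ and $1\le\eps,\sigma<\ell$ the MRD bound does not apply. There Corollary~\ref{cor:lbr} multiplies the coefficient in~\cite{LWPWS20} by $\ell/\max\{\eps,\sigma\}$.

\subsection{The Fan-Out Threshold}

\begin{theorem}\label{thm:main}
For all $q$ and $t$ we have $\Delta_{\max}=O(t^{\alpha+2}q^{F(t)}\ln q)$ and $\Delta_{\max}=\Omega(\alpha^{-\eps t}q^{F(t)/2})$. Moreover:
\begin{enumerate}
\item[(A)] If $(\lambda-1)\eps>\lambda\tau$, then $F=f$ and $\Delta_{\max}=\Omega(q^{F(t)})$.
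\item[(B)] If $h\le2\ell+\eps$, then $F=\max\{f,(\alpha-1)g\}$ and $\Delta_{\max}=\Omega(q^{F(t)})$.
\item[(C)] If $\eps\le\sigma<\ell$, then $F(t)=\ell t(\eps t+1)$ and $\Delta_{\max}=\Omega(\alpha^{-\eps t}q^{F(t)})$.
\item[(D)] If $\eps=0$, then $F(t)=\lambda\ell t$ and $\Delta_{\max}=\Omega(q^{F(t)})$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The upper bound is Corollary~\ref{cor:ubD}. By Lemma~\ref{lem:lll}, the lower bounds follow from upper bounds on $P$.

In case (A) we have $(\lambda-1)a\ge\lambda y$. So by \eqref{eq:id},
\[f-\lambda(a+d)y=d\bigl((\lambda-1)a-\lambda y\bigr)\ge0,\]
and $F=f$. Cases (A) and (B) now follow from Lemma~\ref{lem:known}.

If $\sigma<\ell$, then $\lambda=1$, $y=b$ and $k=b+d$. Hence
\begin{equation}\label{eq:small}
F=g=f+d\min\{a,b\}.
\end{equation}
In case (C) this equals $ka$. In case (D), $a=1$, $g=k$ and $f=b\le\lambda k$. Both cases follow from Theorem~\ref{thm:skew}.

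For the general lower bound, suppose first that $\sigma\ge\ell$. Then $d<b$, so $\lambda g\le\lambda ka=(b+d)a\le2f$, and Lemma~\ref{lem:known} suffices. If $\sigma<\ell$, then by \eqref{eq:small} one of $f$ and $k\min\{a,b\}$ is at least $F/2$. Use Lemma~\ref{lem:known} or Theorem~\ref{thm:skew} accordingly.
\end{IEEEproof}

Range (A) contains all networks with $\ell=1$ and $\eps,\sigma\ge1$. It also contains all networks with $\sigma\ge\ell$ and $\eps\ge2\ell-1$.

\section{The Field Size Gap of Sub-Networks}\label{sec:gap}

Theorem~\ref{thm:main} is uniform in $q$ and $t$, so it controls the scalar and the vector alphabet at once.

\begin{theorem}\label{thm:gap}
Let $\eps,\sigma\ge1$, and suppose that the condition of (A), (B) or (C) holds. Then every sub-network $\cN$ of fan-out at most $\Delta$ satisfies
\begin{align}
\log_2q_s(\cN)&\le\frac{\log_2\Delta}{F(1)}+O(1),\label{eq:qs}\\
\log_2q_v(\cN)&\le\sqrt{\frac{\log_2\Delta}{\phi}}+O(1).\label{eq:qv}
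\end{align}
With probability tending to $1$ as $\Delta\to\infty$, the random sub-network $\cN=\cN(r,\Delta)$ attains \eqref{eq:qs} up to $O(\log\log\Delta)$ and \eqref{eq:qv} up to $O(1)$. In that event,
\[\gap(\cN)=\frac{\log_2\Delta}{F(1)}-\sqrt{\frac{\log_2\Delta}{\phi}}+O(\log\log\Delta).\]
\end{theorem}
\begin{IEEEproof}
Note that $\phi\ge\eps\sigma>0$. Theorem~\ref{thm:main} gives $\Delta_{\max}(q,1)=\Omega(q^{F(1)})$, and taking $q$ to be a power of two proves \eqref{eq:qs}. It also gives $\log_2\Delta_{\max}(2,t)\ge\phi t^2-O(t)$, which proves \eqref{eq:qv}.

In particular $q_v\le q_s\le C\Delta$ for a constant $C$. There are $O(\Delta\log\Delta)$ pairs $(q,t)$ with $q^t\le C\Delta$. Apply Theorem~\ref{thm:P} and Lemma~\ref{lem:random} to each of them. Since $r\ge\alpha\Delta$, with probability $1-o(1)$ every such pair for which $\cN(r,\Delta)$ is solvable satisfies
\[\Delta=O\bigl(t^{\alpha+2}q^{F(t)}\ln q\bigr).\]
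For $t=1$ this gives $F(1)\log_2q_s\ge\log_2\Delta-O(\log\log\Delta)$. For general $t$, put $\beta=t\log_2q\ge t$. Then $\log_2\Delta\le\phi\beta^2+O(\beta)$, and so $\beta\ge\sqrt{(\log_2\Delta)/\phi}-O(1)$.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}

In ranges (A) and (B), no choice of distribution and no argument that uses only the fan-out can improve the exponents in the lower bounds of~\cite{LWPWS20}. In range (C) with $\alpha\ge3$ and $\eps\ge1$ they can be improved, and Theorem~\ref{thm:skew} reaches the limit of such arguments.

Two examples show the effect on full networks. For the three-message network $(1,1)$-$\cN_{3,r,4}$ of~\cite{EW18}, the coefficient of $t^2$ in $\log_qr_{\max}$ was known to lie in $[1/2,1]$. Theorem~\ref{thm:ubr} lowers the upper end to $2(\sqrt2-1)<0.829$. For $h=3\ell$, $\alpha=3$, $\eps=1$ and $\ell\ge2$, the known interval $[1/2,\ell]$ shrinks to $[\ell/2,\,2\ell^2/(3\ell-1)]$.

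We have not determined this coefficient exactly for these full networks. Theorem~\ref{thm:main} does not bound it from above, because a full network can be easier to solve than a random sub-network of the same fan-out. For instance, when $\ell=1$, $\eps=0$ and $h=\alpha\ge3$, Reed--Solomon codes solve a full network of fan-out $\Theta(q^{\alpha-1})$, while $\Delta_{\max}(q,1)=O(q\ln q)$. It is open whether such an advantage can occur in the coefficient of $t^2$. The exact exponent of $\Delta_{\max}$ outside ranges (A)--(D) also remains open in general.

\end{document}
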